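# Matching Measurement Bounds for Phase Retrieval of Nonnegative Signals with Black-box Compression Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The GD-COPER algorithm of Bakhshizadeh, Maleki and Jalali solves phase retrieval by calling a compression code as a black box. Its guarantee assumes a good initial point, yet on images it succeeds in practice from an all-white start. We determine how far this can be turned into a theorem.

Let $x\in\mathbb R^n$ be a nonnegative unit vector with $\|x\|_1^2\asymp s$, observed through noiseless phaseless Gaussian measurements. Let the code have rate $r$, distortion $1/n$, nonnegative unit-norm codewords and a nearest-codeword encoder. For $\log^{20}n\le r\le s\le n/\log^5n$, we prove that algorithms making at most $\exp(r^{1/5})$ calls need
$$\Theta\big(\min\{rn/s,\ s\log(n/s)\}\big)$$
measurements in the worst case. The lower bound allows unlimited computation, and the upper bound uses $O(\log n)$ calls. When the first term is the smaller one, a polynomial-time method started from the white image is optimal.

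Maximizing over $s$ gives the threshold $\Theta(\sqrt{rn\log(n/r)})$ for $\log^{20}n\le r\le n/\log^{10}n$. Hence no bound polynomial in $r$ and $\log n$ holds without an initial point, even for nonnegative signals. In polynomial time, $O(r\sqrt n)$ measurements suffice for all nonnegative signals.

## I. Introduction

### A. Motivation

Suppose that an image $x\in\mathbb R^n$ has to be recovered from the $m$ magnitudes
$$y=|Ax|,$$
and that our only description of its structure is a compression code that we can run but not inspect. Bakhshizadeh, Maleki and Jalali [1] studied two methods for this task. COPER searches all $2^r$ codewords of a rate-$r$ code. GD-COPER alternates gradient steps with calls to the code, and provably converges from $O(r^2)$ Gaussian measurements if it starts near $x$. In their notation, $r\approx\kappa\log n$ at distortion $1/n$, where $\kappa$ is the $\alpha$-dimension.

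The construction of a starting point is left open in [1], but an all-white image works very well in the experiments there. A natural explanation is that pixel values are nonnegative, so every image correlates positively with the white one. This suggests three questions.

1. Does nonnegativity make the initialization assumption unnecessary, so that $O(r^2)$, or at least $\mathrm{poly}(r,\log n)$, measurements suffice for every code?
2. Can a better starting point than the white image be computed?
3. How many measurements are necessary and sufficient when the codebook cannot be searched exhaustively?

### B. Background on compression codes and black-box algorithms

Let $\mathbb S_+$ be the set of nonnegative unit vectors in $\mathbb R^n$. A rate-$r$ code has a decoder $\mathcal D:\{0,1\}^r\to\mathbb S_+$, whose range is the codebook $\mathcal C$. Its encoder $\mathcal E(q)$ returns the first index of a codeword nearest to $q\in\mathbb R^n$. Thus $\mathcal P(q)=\mathcal D(\mathcal E(q))$ maximizes $\langle q,c\rangle$ over $c\in\mathcal C$. Unit norms and exact projection are also assumed in the main convergence theorem of [1].

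An **$(r,s,\delta)$-instance** is a rate-$r$ code together with a signal $x\in\mathbb S_+$ such that
$$\|x-\mathcal P(x)\|\le\delta,\qquad s\le\|x\|_1^2\le6s .$$
One can think of $s$ as the number of lit pixels. The correlation of $x$ with the white image $\mathbf 1/\sqrt n$ is of order $\sqrt{s/n}$.

The matrix $A$ is drawn after the instance is fixed. Its entries are i.i.d., either $\mathcal N(0,1)$ or $\mathcal N(0,1)+i\mathcal N(0,1)$, and all results hold in both cases. A **black-box algorithm** receives $(A,y)$ and the parameters, and may call $\mathcal E$ and $\mathcal D$ adaptively on arbitrary inputs. It may be randomized. Its running time is unrestricted unless we say otherwise.

Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

### C. Summary of contributions

Define
$$M=M(r,s)=\min\{rn/s,\ s\log(en/s)\},\qquad s_*=\sqrt{rn/\log(n/r)} .$$
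Our lower bound covers the range
$$\log^{20}n\le r\le s\le n/\log^5n. \tag{1}$$
In this range, at distortion $1/n$, order $M$ measurements are necessary and sufficient. The table gives the bounds up to constants. Its first two rows assume (1), and its last row assumes $\log^{20}n\le r\le n/\log^{10}n$.

| Signals | Necessary with $\exp(r^{1/5})$ calls, and sufficient with $O(\log n)$ calls | Sufficient in polynomial time |
|---|---|---|
| $s\ge s_*$ | $rn/s$ | $rn/s$ |
| $s\le s_*$ | $s\log(n/s)$ | $\min\{rs,\ rn/s\}$ |
| all of $\mathbb S_+$ | $\sqrt{rn\log(n/r)}$ | $r\sqrt n$ |

The answer to the first question is therefore negative. At rate $\lceil\log^{20}n\rceil$, exhaustive search needs only polylogarithmically many measurements, whereas the optimal polynomial-time black-box method needs $n^{1/2+o(1)}$.

For the second question, suppose that (1) holds, $s\ge s_*$, and $m$ is below the threshold. Then, in the worst case, no algorithm within the call budget improves on the correlation of the white image by more than a constant factor.

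### D. Related work

Compression codes were used for linear measurements in [2], [3], where no initial point is needed. For phaseless measurements, Soltanolkotabi [4] proved local convergence of projected gradient methods at near-optimal sample sizes. Liu, Ghosh and Scarlett [5] analyzed a spectral initializer for generative priors, which requires solving a nonconvex problem. Hand, Leong and Voroninski [6] avoid initialization for random generative networks by using the network itself, which is outside the black-box model.

Apart from [1], the closest work is that of Liu, Wang and Liu [7]. Using the projected power method of [8], they obtain near-optimal sample sizes from a starting point with constant correlation. They point to the nonnegativity of images as a reason why this assumption is mild. Our results quantify when that reasoning applies. We know of no earlier lower bound for nonnegative signals in this oracle model.

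Our algorithms are assembled from known steps: the projected power step [8], the all-ones start of nonnegative PCA [9], a diagonal statistic as in sparse phase retrieval [10], and local contraction as in [1], [4]. The main contribution is the lower bound.

Second-moment arguments show that constant correlation is unattainable below the thresholds for unstructured phase retrieval [11] and sparse regression [12]. We need a much finer statement, because a query can exploit an excess correlation of order $\sqrt{r/n}$, and an algorithm can try superpolynomially many queries. We obtain it from a Poincaré inequality for an approximate posterior.

On the hypercube, such inequalities under a small-Hessian condition are proved in [13], [14]. We prove a version for arbitrary alphabets by the Bochner method of [15]; see [16] for a recent use of that method. We pass from Poincaré inequalities to concentration by the argument of Aida and Stroock [17]. Our decoy codewords adapt the idea, from [18], that a random polytope contains a relative-entropy ball.

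### E. Organization of the paper

Section II presents the lower bound and Section III the algorithms. Section IV discusses the assumptions. Section V proves the supporting statements, and Section VI concludes.

## II. Theoretical Limits of Black-box Recovery

**Theorem 1.** *There are absolute constants $\epsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, let the integers $r,s$ satisfy (1), and let $m\le\epsilon M(r,s)$. For every black-box algorithm that makes at most $\exp(r^{1/5})$ calls, there is an $(r,s,1/n)$-instance on which its output satisfies*
$$\mathbb P\big(\|\hat x-x\|\le1/2\big)\le1/10 .$$

We first give two consequences.

**Corollary 1.** *Let $n$ be large and $\log^{20}n\le r\le n/\log^{10}n$. Consider recovery to error $1/2$, with probability at least $1/2$, on all instances of rate $r$ and distortion $1/n$, using at most $\exp(r^{1/5})$ calls. The least number of measurements for which this is possible is $\Theta(\sqrt{rn\log(n/r)})$.*

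*Proof.* The function $rn/s$ decreases in $s$, and $s\log(en/s)$ increases. Both have order $\sqrt{rn\log(n/r)}$ at $s=\lceil s_*\rceil$, which satisfies (1). Apply Theorem 1 and Theorem 2 below. ∎

**Corollary 2.** *In the setting of Theorem 1, let $m\le\epsilon M/2$, and suppose that the algorithm outputs a unit vector $z$. Then on some $(r,s,1/n)$-instance,*
$$\mathbb P\big(|\langle z,x\rangle|\ge C\sqrt{r/M}\big)\le1/5 .$$
*For $s\ge s_*$, the quantity $\sqrt{r/M}$ has the order $\sqrt{s/n}$ of the correlation of the white image.*

*Proof.* Suppose not. Taking entrywise absolute values of $z$ can only increase the correlation. With $\lfloor\epsilon M/2\rfloor$ fresh measurements, Lemmas 7 and 8 then give error $O(1/n)$ with probability at least $1/5-o(1)$ on every instance. This costs $O(\log n)$ more calls. The proof of Theorem 1 allows $2\exp(r^{1/5})$ calls, so we have a contradiction. ∎

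*Remark 1.* For $\log^{20}n\le r\le n^{1/3}$ we have $r^2=o(\sqrt{rn\log(n/r)})$. At these rates, the measurement budget of [1] does not allow any polynomial-time black-box initializer to reach constant correlation on all nonnegative instances.

### Proof of Theorem 1

A complex measurement of a real signal is a function of two real measurements. After halving $\epsilon$, we may therefore assume that $A$ is real. Throughout, $\epsilon$ is small, $n$ is large, $m\ge1$, and the constants $C$ do not depend on $\epsilon$. Put
$$\ell=\log n,\qquad B=\frac n{4s},\qquad L=\lceil\log_2n\rceil,\qquad t=2r^{1/5}.$$

**The signal.** For each level $j=1,\dots,L$, reserve $s$ blocks of $\lfloor B/j^2\rfloor$ coordinates, with all blocks disjoint. Write $B_b$ for the size of block $b$. This leaves $n'\ge n/2$ background coordinates, whose indicator vector we denote by $\mathbf 1'$.

Let $\varrho=(n'+1)/n^4$. Give each block of level $j$ the weight $\lambda_b=\gamma2^{-j}/s$, where $\gamma=1+o(1)$ is chosen so that $\sum_b\lambda_b=1-\varrho$. Since $B\ge\ell^5/4$,
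$$\lambda_b\le1/s,\qquad B_b\ge\sqrt B,\qquad\sum_b\lambda_b/B_b\le C/B. \tag{2}$$

A *pattern* $X=(X_b)$ selects one coordinate in each block. Let $\pi$ be the uniform distribution on patterns, and draw $X\sim\pi$. Independently, draw a uniform unit vector $\theta$ that is supported on the background and orthogonal to $\mathbf 1'$. Set
$$x=\sum_b\sqrt{\lambda_b}\,e_{X_b}+n^{-2}(\mathbf 1'+\theta),\qquad c(X)=(1-\varrho)^{-1/2}\sum_b\sqrt{\lambda_b}\,e_{X_b}.$$
Both vectors lie in $\mathbb S_+$. Moreover, $\|x-c(X)\|^2\le2\varrho\le n^{-2}$, and $\|x\|_1^2=(1+\sqrt2+o(1))^2s\in[s,6s]$.

The levels are there because the measurements are noiseless. Each level acts as noise for the previous one, at little cost in $\ell_1$ norm.

**Two propositions.** For a distribution $p$ on patterns, with block marginals $p_b$, define
$$\mathcal K(p)=\sum_b\mathrm{KL}(p_b\|\pi_b).$$
Let $Y=(A,y)$, and let $\mu$ be the conditional law of $X$ given $Y$. The following statements are proved in Section V.

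**Proposition 1.** *With probability at least $0.95$ over $Y$, every set $\mathcal S$ of patterns with $\mu(\mathcal S)\ge e^{-t}$ satisfies $\mathcal K(\mu(\cdot\mid\mathcal S))\le r/50$.*

**Proposition 2.** *There is a deterministic set $\mathcal C_0\subset\mathbb S_+$ of at most $2^{r-1}$ vectors such that, for all $q\in\mathbb R^n$ and all $p$ with $\mathcal K(p)\le r/50$,*
$$\max_{c\in\mathcal C_0}\langle q,c\rangle\ge\langle q,\mathbb E_p\,c(X)\rangle .$$

**The code.** Form a *dummy code* whose first $2^{r-1}$ indices list $\mathcal C_0$, with repetitions if needed. Fill its other indices with independent samples from the law of $c(X)$. The *true code* is obtained by writing $c(X)$ at a uniformly random index $I$ in the second half. Together with $x$, it is an $(r,s,1/n)$-instance independent of $A$.

Run the algorithm on $Y$ with the dummy code, stopping it after at most $Q=2\exp(r^{1/5})$ calls. Given $Y$, this run is independent of $(X,I)$. Fix a $Y$ for which the conclusion of Proposition 1 holds.

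For an encoder query $q$, let
$$\mathcal S_q=\Big\{\zeta:\ \langle q,c(\zeta)\rangle>\max_{c\in\mathcal C_0}\langle q,c\rangle\Big\}.$$
Then $\mu(\mathcal S_q)<e^{-t}$, since otherwise $p=\mu(\cdot\mid\mathcal S_q)$ would contradict Proposition 2.

The two codes give the same answer to a call unless it decodes $I$, or the dummy encoder returns $I$, or $X\in\mathcal S_q$. Hence the two runs agree except with probability $Q(2^{1-r}+e^{-t})=o(1)$.

**The output.** Let $\hat x$ be the output of the dummy run, and let $\mathcal S=\{\zeta:\|\hat x-c(\zeta)\|\le0.6\}$. Suppose that $\mu(\mathcal S)\ge e^{-t}$, and put $p=\mu(\cdot\mid\mathcal S)$. Any two codewords from $\mathcal S$ have inner product at least $0.28$, so $\|\mathbb E_pc(X)\|^2\ge0.28$.

On the other hand, data processing gives $\max_ip_b(i)\log B_b\le\mathrm{KL}(p_b\|\pi_b)+\log2$. By (2) and $r\le s$,
$$\|\mathbb E_pc(X)\|^2\le2\sum_b\lambda_b\max_ip_b(i)\le\frac{C(1+\mathcal K(p)/s)}{\log B}=o(1).$$
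This contradiction shows that $\mu(\mathcal S)<e^{-t}$.

The success probability, averaged over the random instance, is therefore at most $0.05+o(1)$. Some fixed instance has success probability at most $1/10$. ∎

## III. Theoretical Guarantees Without an Initial Point

Let $d=1$ for real measurements and $d=2$ for complex ones. Let $W_k\in\mathbb R^{d\times n}$ consist of the $k$th row of $A$, or of its real and imaginary parts, so that $y_k=\|W_kx\|$. Let $a_k^\top$ be the first row of $W_k$.

Let $T_k=\pm1$ according to whether $y_k$ is above or below the median of the $\chi_d$ distribution. Since $\mathbb ET_k=0$, splitting $a_k$ along $x$ and $x^\perp$ gives
$$\mathbb E[T_ka_ka_k^\top]=\omega\,xx^\top,\qquad\omega=\mathbb E[T_ky_k^2]/d>0. \tag{3}$$
Define a power step, a gradient step and a residual by
$$\mathrm{pow}(z)=\mathcal P\Big(\frac1m\sum_kT_k\langle a_k,z\rangle a_k\Big),$$
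$$\mathrm{gd}(z)=\mathcal P\Big(z+\frac1m\sum_k(y_k-\|W_kz\|)\frac{W_k^\top W_kz}{\|W_kz\|}\Big),$$
$$\mathrm{res}(z)=\frac1m\sum_k(y_k-\|W_kz\|)^2 .$$

The algorithm forms three starting codewords. Below, $\circ$ is the entrywise product, $\eta$ is a small constant, and $C_1$ is a large constant depending on $\eta$.

- **(a) White start.** Take $\mathrm{pow}(\mathbf 1/\sqrt n)$.
- **(b) Diagonal start.** Compute $z=\mathcal P\big(\sum_kT_k(a_k\circ a_k-\mathbf 1)\big)$ from half of the measurements. Take $\mathrm{pow}(z)$, computed from the other half.
- **(c) Sparse start.** Let $K\le n$ be the largest positive integer with $C_1K\log(en/K)\le m$, if there is one. Minimize $\mathrm{res}$ over a smallest $\eta$-net of the $K$-sparse vectors in $\mathbb S_+$, and apply $\mathcal P$.

It applies $\mathrm{gd}$ to each start $\lceil\log_2(1/\delta)\rceil$ times, and returns the result with the smallest residual. It does not need to know $\|x\|_1$.

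**Theorem 2.** *There are absolute constants $C,\delta_0>0$ with the following property. Consider any rate-$r$ code and any $x\in\mathbb S_+$ with $\|x-\mathcal P(x)\|\le\delta$, where $0<\delta\le\delta_0$. Put $s=\|x\|_1^2$, and assume one of the conditions*
$$\text{(a) } m\ge Crn/s,\qquad\text{(b) } m\ge Crs,\qquad\text{(c) } m\ge C\big(r+s\log(en/s)\big).$$
*Then the algorithm makes $O(\log(1/\delta))$ calls and achieves $\|\hat x-x\|\le C\delta$ with probability at least $1-Ce^{-r}$. In cases (a) and (b) the sparse start can be omitted, and the algorithm then runs in polynomial time.*

*Remark 2.* Since $\min\{s,n/s\}\le\sqrt n$, the polynomial-time version succeeds for every nonnegative signal once $m\ge Cr\sqrt n$. For bright images, meaning $s\asymp n$, the white start needs only $O(r)$ measurements. This is consistent with the experiments in [1].

*Proof of Theorem 2.* Each condition implies that $m/r$ exceeds a large constant. By Lemma 8, and by Lemma 9 applied to $\mathcal C$, it suffices to show that one start lies within a small constant distance of $x$.

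(a) Apply Lemma 7 with $\langle\mathbf 1/\sqrt n,x\rangle=\sqrt{s/n}$.

(b) For a unit vector $c$, the variable $T_k\langle a_k\circ a_k-\mathbf 1,c\rangle$ has subexponential norm $O(1)$ and mean $\omega\langle x\circ x,c\rangle$. Let $\tilde c=\mathcal P(x)$. Bernstein's inequality and a union bound over $\mathcal C$ give, with probability at least $1-2e^{-r}$,
$$\langle x\circ x,z\rangle\ge\langle x\circ x,\tilde c\rangle-C\sqrt{r/m}.$$
Let $u$ be the entrywise minimum of $x$ and $\tilde c$. Then $\|u\|\ge1-\delta$ and $\|u\|_1\le\sqrt s$. By Cauchy–Schwarz,
$$\langle x\circ x,\tilde c\rangle\ge\|u\|_3^3\ge\|u\|^4/\|u\|_1\ge1/(2\sqrt s).$$
Since $z\ge0$ and $x\ge x\circ x$ entrywise, we get $\langle x,z\rangle\ge1/(4\sqrt s)$. Now apply Lemma 7 to the second half of the measurements.

(c) Here $K\ge\min\{n,s/\eta^2\}$. Removing the $K$ largest entries of $x$ leaves a vector of norm at most $\eta$, so the net has a point within $3\eta$ of $x$. The logarithm of the size of the net is at most $K\log(3en/(K\eta))$, so Lemma 9 applies. The minimizer is within $C\eta$ of $x$, and its projection is within $2C\eta+\delta$. ∎

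## IV. Discussion of the Assumptions

The lower bound grants the algorithm noiseless data, exact projections, and separate access to the encoder and the decoder. It therefore also holds under independent measurement noise, which the algorithm could add itself. Requiring recovery only up to a global phase would not help, because the algorithm can take entrywise absolute values of its output.

Theorem 1 concerns the worst code of a given rate. It does not exclude better results for a particular code, such as JPEG2000. Our proofs are for Gaussian matrices and do not cover the coded diffraction patterns that are also tested in [1].

We have not optimized the powers of $\log n$ in (1), or the exponent $1/5$. Some limit on the number of calls is necessary. By Lemma 9, $O(r)$ measurements suffice if all $2^r$ codewords can be decoded.

## V. Proofs

### A. Preliminaries

Write $R(p\|\nu)=\log\int(dp/d\nu)^2\,d\nu$ for the Rényi divergence of order two. We use the following standard facts.

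- $\mathrm{KL}\le R$, and $R$ is lower semicontinuous under weak convergence [19]. If $\nu$ is a product measure, then $\sum_b\mathrm{KL}(p_b\|\nu_b)\le\mathrm{KL}(p\|\nu)$.
- *Bernstein's inequality* [20]. A sum of $m$ independent variables with subexponential norms at most $K$ is within $CK(\sqrt{mu}+u)$ of its mean with probability at least $1-2e^{-u}$.
- *The Kearns–Saul inequality* [21]. If $I$ is Bernoulli with mean $p<1/2$, then for all real $a$,
$$\log\mathbb Ee^{a(I-p)}\le\frac{(1-2p)a^2}{4\log((1-p)/p)} .$$
- *The $\varepsilon$-net theorem* [22]. For the uniform measure on a finite subset of $\mathbb R^n$, there are at most $C(n/\varepsilon)\log(n/\varepsilon)$ points of the subset that together meet every halfspace of measure at least $\varepsilon$.

For distributions on a product set, define $\mathcal H(p,p')^2=\sum_b\|\sqrt{p_b}-\sqrt{p'_b}\|^2$.

**Lemma 1.** *Any two distributions on patterns satisfy $\sqrt{\mathcal K(p)}\le\sqrt{\mathcal K(p')}+C\sqrt\ell\,\mathcal H(p,p')$.*

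*Proof.* Let $f(u)=u\log u-u+1$ and $F(v)=\sqrt{f(v^2)}$. Then
$$\mathcal K(p)=\sum_{b,i}\pi_b(i)\,F\Big(\sqrt{p_b(i)/\pi_b(i)}\Big)^2 .$$
We have $f(v^2)\ge(v-1)^2\log(2+v)/C$ and $v|\log v|\le C|v-1|\log(2+v)$. Hence $|F'(v)|=2v|\log v|/F(v)\le C\sqrt\ell$ for $0<v\le\sqrt n$, $v\ne1$. The triangle inequality in $L^2$ completes the proof. ∎

Let $\nu$ be a strictly positive distribution on a finite product set. For three configurations, let $J(\zeta;\zeta',\zeta'')$ be the matrix with zero diagonal and off-diagonal entries
$$J_{bb'}=\log\frac{\nu(\zeta^{bb'})\,\nu(\zeta)}{\nu(\zeta^b)\,\nu(\zeta^{b'})}.$$
Here $\zeta^b$ is $\zeta$ with coordinate $b$ replaced by $\zeta'_b$. Similarly, $\zeta^{b'}$ has coordinate $b'$ replaced by $\zeta''_{b'}$, and $\zeta^{bb'}$ has both replacements.

**Lemma 2.** *There is an absolute constant $\eta_0>0$ such that, if all these matrices have operator norm at most $\eta_0$, then*
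$$\mathrm{Var}_\nu F\le2\sum_b\mathbb E_\nu(F-F_b)^2 \tag{4}$$
*for every function $F$ and all functions $F_b$ that do not depend on coordinate $b$.*

*Proof.* Let $X\sim\nu$ and $\Delta_bF=F-\mathbb E[F\mid X_{-b}]$. Each $\Delta_b$ is an orthogonal projection in $L^2(\nu)$, and the kernel of $\mathcal L=\sum_b\Delta_b$ consists of the constants. It suffices to prove
$$\|\mathcal LF\|^2\ge\tfrac12\sum_b\|\Delta_bF\|^2=\tfrac12\langle F,\mathcal LF\rangle. \tag{5}$$
Indeed, (5) implies that all nonzero eigenvalues of $\mathcal L$ are at least $1/2$, and $\|\Delta_bF\|\le\|F-F_b\|$.

Given $X$, draw $X'_b\sim\nu(\cdot\mid X_{-b})$ independently over $b$. Let $d_b=F(X)-F(X_{-b},X'_b)$. Then $\mathbb Ed_b^2=2\|\Delta_bF\|^2$, and $\langle\Delta_bF,\Delta_{b'}F\rangle=\mathbb E\,d_bd_{b'}$ for $b\ne b'$.

Fix $b\ne b'$ and condition on the other coordinates of $X$. Let $\nu_{ij}$ be the conditional law of $(X_b,X_{b'})$, with marginals $\nu_{i\cdot}$ and $\nu_{\cdot j}$. Put $\rho_{ij}=\nu_{ij}/(\nu_{i\cdot}\nu_{\cdot j})$. The probability that $(X_b,X_{b'},X'_b,X'_{b'})=(i,j,i',j')$, multiplied by $\rho_{i'j'}$, equals
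$$\frac{\nu_{ij}\,\nu_{i'j}\,\nu_{ij'}\,\nu_{i'j'}}{\nu_{i\cdot}\,\nu_{i'\cdot}\,\nu_{\cdot j}\,\nu_{\cdot j'}} .$$
This weight is invariant under $i\leftrightarrow i'$ and under $j\leftrightarrow j'$. The sum of $d_bd_{b'}$ over the four symmetries is $(F_{ij}-F_{i'j}-F_{ij'}+F_{i'j'})^2\ge0$. Therefore
$$\sum_{b\ne b'}\langle\Delta_bF,\Delta_{b'}F\rangle\ge-\mathbb E\sum_{b\ne b'}K_{bb'}d_bd_{b'},\qquad K_{bb'}=\rho_{X'_bX'_{b'}}-1,\quad K_{bb}=0 .$$
Thus (5) follows if $\|K\|\le1/4$ always.

Let $X''$ be a conditionally independent copy of $X'$, and let $\mathbb E''$ average over it. Write $J^{1},J^{2},J^{3},J^{4}$ for $J(X;\cdot,\cdot)$ evaluated at $(X',X')$, $(X',X'')$, $(X'',X')$, $(X'',X'')$. As a function of $(i',j')$, $\nu_{i'j'}$ is proportional to $\nu_{i'j}\nu_{ij'}e^{J_{bb'}}$. Computing its marginals gives, entry by entry,
$$1+K=\frac{e^{J^1}\,\mathbb E''e^{J^4}}{\mathbb E''e^{J^2}\;\mathbb E''e^{J^3}} .$$
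By Taylor expansion, $K-\mathbb E''(J^1-J^2-J^3+J^4)$ is bounded entrywise in absolute value by $C\sum_{a=1}^4\mathbb E''(J^a\circ J^a)$. The row and column sums of $J^a\circ J^a$ are at most $\eta_0^2$. Hence $\|K\|\le4\eta_0+C\eta_0^2\le1/4$. ∎

**Lemma 3.** *If $\nu$ satisfies (4) and $R(p\|\nu)\le\tau$ with $\tau\ge1$, then $\mathcal H(p,\nu)\le C\tau$.*

*Proof.* Put
$$\phi_b=\frac{p_b-\nu_b}{p_b+\nu_b},\qquad S=\sum_{b,i}\frac{(p_b(i)-\nu_b(i))^2}{p_b(i)+\nu_b(i)}\ge\mathcal H(p,\nu)^2 .$$
We may assume $S\ge2$. Let $f=\sum_b(\phi_b(X_b)-\mathbb E_\nu\phi_b)$ and $U=\sum_b\phi_b(X_b)^2$. Then $\mathbb E_pf=S$ and $\mathbb E_pU+\mathbb E_\nu U=S$. By (4), $\mathbb E_\nu f^2\le2S$.

Define $\Psi=f/\sqrt{S+U+|f|}$, so that $|\mathbb E_\nu\Psi|\le\sqrt2$. Let $\Psi_b$ be the same expression with $f-\phi_b(X_b)$ and $U-\phi_b(X_b)^2$ in place of $f$ and $U$. It does not depend on $X_b$.

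The partial derivatives of $\Psi$ in $f$ and $U$ are bounded by $(S+U)^{-1/2}$ and $\frac12(S+U)^{-1/2}$, respectively. Since $|\phi_b|\le1$,
$$\sum_b(\Psi-\Psi_b)^2\le\frac94\cdot\frac U{S+U-1}\le\frac94 .$$
Let $\Lambda(a)=\mathbb E_\nu e^{a\Psi}$. For $|a|\le1$, applying (4) to $e^{a\Psi/2}$ gives $\Lambda(a)-\Lambda(a/2)^2\le Ca^2\Lambda(a)$. For $|a|$ at most a small constant $a_0$, iteration yields
$$\Lambda(a)\le e^{a\mathbb E_\nu\Psi}\prod_{j\ge0}(1-Ca^24^{-j})^{-2^j}\le C .$$
By Cauchy–Schwarz, $\mathbb E_pe^{a_0|\Psi|/2}\le Ce^{\tau/2}$, and so $\mathbb E_p\Psi^2\le C\tau^2$.

Finally, let $u=\mathbb E_p|f|\ge S$. Cauchy–Schwarz gives $u^2\le(S+\mathbb E_pU+u)\,\mathbb E_p\Psi^2\le3u\,\mathbb E_p\Psi^2$. Therefore $S\le u\le C\tau^2$. ∎

### B. Second-moment estimates

In Sections V-B to V-D, $A$ is real with rows $a_k^\top$. For a vector $w$ with $v=1-\|w\|^2\ge1/2$, let $Q_w$ be the law of $(A,|Aw+\sqrt vN|)$, where $N\sim\mathcal N(0,I_m)$ is independent of $A$.

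**Lemma 4.** *Let $\xi\perp w$ be a random unit vector independent of $A$, and let $u=\langle\xi,\xi'\rangle$ for an independent copy $\xi'$. Assume $\mathbb E(1-|u|)^{-m}<\infty$. Then the law $P$ of $(A,|A(w+\sqrt v\xi)|)$ satisfies*
$$e^{R(P\|Q_w)}\le\mathbb E\,\Phi(u)^m$$
*for a function with $0\le\Phi(u)\le(1-|u|)^{-1}$. Moreover, for some $0\le\varphi_1\le C\|w\|^2$,*
$$\Phi(u)\le\exp(\varphi_1u+8u^2)\qquad\text{when }|u|\le7/8 .$$

*Proof.* For $\sigma<1$, replace $A\xi$ by $\sigma A\xi+\sqrt{1-\sigma^2}N$. Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, for fixed $\xi$ the likelihood ratio of one row with respect to $Q_w$ is
$$\sum_{j\ge0}\sigma^jh_j(\langle a,\xi\rangle)\psi_j,\qquad\psi_j=\mathbb E_{Q_w}\big[h_j(N)\mid\langle a,w\rangle,y\big].$$
Under $Q_w$, the pair $(\langle a,\xi\rangle,\langle a,\xi'\rangle)$ is independent of $(\langle a,w\rangle,y)$. So the inner product of the ratios for $\xi$ and $\xi'$ is $\Phi(\sigma^2u)\ge0$, where
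$$\Phi(u)=\sum_{j\ge0}\varphi_ju^j,\qquad\varphi_j=\mathbb E\psi_j^2\in[0,1],\qquad\varphi_0=1 .$$
With $z=\langle a,w\rangle$, we have $\psi_1=(y\tanh(yz/v)-z)/\sqrt v$. Thus $|\psi_1|\le C|z|(1+y^2)$ and $\varphi_1\le C\|w\|^2$. The bounds on $\Phi$ follow.

Multiply over rows, average over $\xi,\xi'$, and let $\sigma\uparrow1$. Dominated convergence and lower semicontinuity give the claim. ∎

Put $\beta=r/M$. From (1) and $m\le\epsilon M$ we get
$$\max\Big\{\frac1{4B},\frac\ell s\Big\}\le\beta=o(1),\qquad M^2\le rn\ell,\qquad m\le\min\{2\epsilon s\log B,\ 4rB,\ \epsilon n\}. \tag{6}$$
In particular, $m\le s\ell$.

For an integer $12\le G\le s$, partition the blocks into $G$ *groups*, each containing at most $2s/G$ blocks of every level. For a group $\Gamma$, let $w=w(X_\Gamma)=\mathbb E[x\mid X_\Gamma]$. Then $x-w\perp w$, and the norm of $w$ does not depend on $X_\Gamma$. By (2),
$$\|w\|^2\le2/G+C/B. \tag{7}$$
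Let $P_\Gamma$ be the law of $(X_\Gamma,Y)$. Let $\tilde P_\Gamma$ be the law under which $X_\Gamma\sim\pi_\Gamma$ and $Y\sim Q_{w(X_\Gamma)}$. In the second law, Gaussian noise replaces the fluctuations of the signal outside $\Gamma$.

**Lemma 5.**

1. *If $G=\lceil1/\beta\rceil$, then $R(P_\Gamma\|\pi_\Gamma\otimes Q_0)\le Cm\beta^2$.*
2. *If $r\le\sqrt n$ and $G=\lceil\sqrt r\rceil$, then $R(P_\Gamma\|\tilde P_\Gamma)\le C\ell$.*

*Proof.* It suffices to prove the bounds conditionally on $X_\Gamma$. Let $x,x'$ be conditionally independent signals. For $b\notin\Gamma$, let $I_b$ indicate that they select the same coordinate in block $b$. Set
$$Z=\sum_{b\notin\Gamma}\lambda_b(I_b-1/B_b),\qquad D=1-\langle x,x'\rangle .$$
Then
$$\langle x,x'\rangle=\|w\|^2+Z+n^{-4}\langle\theta,\theta'\rangle,\qquad D=\sum_{b\notin\Gamma}\lambda_b(1-I_b)+n^{-4}(1-\langle\theta,\theta'\rangle).$$

*Large overlaps.* Suppose that $D\le2^{-i-2}$, where $1\le i\le L$. On each level $j\le i$, at most $s/3$ blocks disagree and at most $s/6$ belong to $\Gamma$. So at least $s/2$ blocks outside $\Gamma$ agree on each of these levels. This event depends only on the $I_b$, and its probability is at most $(2^sB^{-s/4})^i\le B^{-si/5}$.

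For $i<L$, on the shell $2^{-i-3}<D\le2^{-i-2}$ we have $D^{-m}\le2^{4im}$. For $D\le2^{-L-2}$ we use $\theta$ instead. The density of $\langle\theta,\theta'\rangle$ at $z$ is at most $C\sqrt n(1-z^2)^{(n'-4)/2}$. Since $m\le\epsilon n$,
$$n^{4m}\,\mathbb E(1-\langle\theta,\theta'\rangle)^{-m}\le n^{4m}\cdot C\sqrt n\,2^m\le2^{6Lm}.$$
Summing and using (6),
$$\mathbb E[D^{-m};D\le1/8]\le\sum_{i\ge1}(2^{6m}B^{-s/5})^i\le n^{-3}. \tag{8}$$

*Moderate overlaps.* By the Kearns–Saul inequality and (2), $Z$ is subgaussian with variance proxy at most $2/(s\log B)$. Also, $e^z-1-z\le z^2$ on $[0,1]$, and $\sum_b\lambda_b^2/B_b\le C/n$. These facts give
$$\mathbb Ee^{128mZ^2}\le2,\qquad\mathbb Ee^{aZ}\le e^{Ca^2/n}\quad(0\le a\le s). \tag{9}$$
Taking $a=s$ and using (6), we get $\mathbb P(Z>C_2\beta)\le n^{-6}$ for an absolute constant $C_2$.

*Part 1.* Apply Lemma 4 with center $0$ and $\xi=x$. Then $\varphi_1=0$ and $0\le u=1-D\le Z+C\beta$, and the integrability condition follows from (8). On $\{D>1/8\}$, separate the cases $Z\le C_2\beta$ and $Z>C_2\beta$, and use Cauchy–Schwarz and (9) in the second. This gives
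$$\mathbb E\Phi(u)^m\le n^{-3}+e^{Cm\beta^2}\big(1+\sqrt{2n^{-6}}\big).$$
The claim follows because $m\beta^2\ge1/n$.

*Part 2.* Apply Lemma 4 with center $w$ and $\xi=(x-w)/\sqrt v$. Now $u=(Z+n^{-4}\langle\theta,\theta'\rangle)/v\ge-1/2$ and $1-u=D/v\ge D$. So (8) again gives integrability and handles $\{D\le1/8\}$.

By (6) and (7), $a=2m\varphi_1/v\le Cm(r^{-1/2}+1/B)\le s$. Cauchy–Schwarz and (9) give $\mathbb E\Phi(u)^m\le Ce^{Ca^2/n}$. Finally, $a^2/n\le C(\ell+r^2/n)\le C\ell$. ∎

### C. Concentration of the posterior

**Lemma 6.** *Let $G=\lceil\sqrt r\rceil$, and let $\nu_\Gamma$ be the conditional law of $X_\Gamma$ given $Y$ under $\tilde P_\Gamma$. With probability $1-o(1)$ under the true law of $Y$, every $\nu_\Gamma$ satisfies (4).*

*Proof.* Fix the true signal $x$ and a group $\Gamma$. The group has at most $g=2sL/G$ blocks. By (1) and (7),
$$g/s\le C\ell^{-9},\qquad\|w\|^2\le C\ell^{-5}.$$
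Up to an additive constant,
$$\log\nu_\Gamma(\zeta)=\sum_kV_k(\langle a_k,w(\zeta)\rangle),\qquad V_k(z)=\log\cosh(y_kz/v)-z^2/(2v).$$
Let $D_j(\zeta)$ be the diagonal matrix with entries $V_k^{(j)}(\langle a_k,w(\zeta)\rangle)$. Let $T$ range over sets of at most $3g$ block coordinates, and let $A_T$ be the corresponding submatrix of columns.

We claim that with probability $1-O(n^{-2})$, simultaneously for all $T$ and $\zeta$,
$$\max_{k,i}|A_{ki}|+\max_ky_k\le C\sqrt\ell,\qquad\|A_T\|^2\le Cs\ell,\qquad\|A_T^\top D_2(\zeta)A_T\|=o(s). \tag{10}$$
The first bound is a Gaussian tail bound. For the others, take a union bound over $T$, $\zeta$, and a $1/4$-net of unit vectors $h$ supported on $T$. There are at most $e^{Cg\ell}$ choices. Bernstein's inequality gives $\|A_T\|^2\le C(m+g\ell)\le Cs\ell$.

For the third bound, the variables $V_k''(\langle a_k,w(\zeta)\rangle)\langle a_k,h\rangle^2$ are i.i.d. in $k$. From $V_k''(z)=v^{-2}y_k^2\,\mathrm{sech}^2(y_kz/v)-v^{-1}$ we get
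$$|V_k''(z)-(y_k^2-1)|\le C\big(\|w\|^2(1+y_k^2)+y_k^4z^2\big).$$
Also, $\mathbb E(y_k^2-1)\langle a_k,h\rangle^2=2\langle x,h\rangle^2\le6g/s$. The mean of these variables is therefore $O(\ell^{-5})$.

Multiplying them by the indicator of $y_k\le C\sqrt\ell$ changes the mean by $O(1/n)$ and makes the subexponential norm $O(\ell)$. On the first event in (10), Bernstein's inequality then bounds the third norm by
$$C\big(m\ell^{-5}+\ell\sqrt{mg\ell}+g\ell^2\big)=o(s).$$
This proves (10).

Now fix $\zeta,\zeta',\zeta''$, and let $T$ be the set of coordinates that they select. Let $F$ and $F'$ have columns $\sqrt{\lambda_b}\,A(e_{\zeta'_b}-e_{\zeta_b})$ and $\sqrt{\lambda_b}\,A(e_{\zeta''_b}-e_{\zeta_b})$, for $b\in\Gamma$. The blocks are disjoint, so each of $F,F'$ is $A_T$ times a matrix of norm at most $\sqrt{2/s}$. Their norms are $O(\sqrt\ell)$, and their entries are $O(\sqrt{\ell/s})$.

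We have $|V_k'''|\le C\ell^{3/2}$ and $|V_k''''|\le C\ell^2$. By Taylor expansion, $J(\zeta;\zeta',\zeta'')$ is the off-diagonal part of
$$F^\top D_2F'+\tfrac12(F\circ F)^\top D_3F'+\tfrac12F^\top D_3(F'\circ F')+E,$$
where the entries of $E$ are $O(m\ell^4/s^2)$. We bound the terms separately.

- The first term has norm $o(1)$ by (10).
- The Frobenius norms of $F\circ F$ and $F'\circ F'$ are $O(\sqrt{mg}\,\ell/s)$. So the next two terms have norm $O(\sqrt{mg}\,\ell^3/s)=O(1/\ell)$.
- The remainder has norm $O(gm\ell^4/s^2)=O(\ell^{-4})$.

Deleting the diagonal at most doubles the norm, so Lemma 2 applies. A union bound over the at most $n$ groups finishes the proof. ∎

**Proof of Proposition 1.** We first transfer a divergence bound from joint laws to posteriors. Suppose that $R(P_\Gamma\|\tilde P)\le a$ for a joint law $\tilde P$ with posterior $\nu$. Let $\Lambda$ be the likelihood ratio of the two $Y$-marginals. Under the true law of $Y$,
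$$\mathbb E\big[\Lambda\,e^{R(\mu_\Gamma\|\nu)}\big]\le e^a,\qquad\mathbb P(\Lambda<e^{-t})\le e^{-t}.$$
So $R(\mu_\Gamma\|\nu)\le a+2t$ except with probability $2e^{-t}$.

Every $p=\mu(\cdot\mid\mathcal S)$ with $\mu(\mathcal S)\ge e^{-t}$ satisfies $p\le e^t\mu$. On the same event, all such $p$, including $\mu$ itself, therefore satisfy
$$R(p_\Gamma\|\nu)\le a+4t. \tag{11}$$
Since $ne^{-t}=o(1)$, we may assume that (11) holds for all groups of a partition.

*Case $r>\sqrt n$.* Use part 1 of Lemma 5, for which $\nu=\pi_\Gamma$. By (6), $1/\beta\le\sqrt{n\ell/r}\le\sqrt{r\ell}$. Since $m\beta\le\epsilon r$,
$$\mathcal K(p)\le\sum_\Gamma R(p_\Gamma\|\pi_\Gamma)\le\lceil1/\beta\rceil(Cm\beta^2+4t)\le C\epsilon r+o(r).$$

*Case $r\le\sqrt n$.* With the partition of part 1, the chain rule gives
$$\mathbb E\,\mathcal K(\mu)\le\sum_\Gamma\mathbb E\,\mathrm{KL}(\mu_\Gamma\|\pi_\Gamma)\le\sum_\Gamma\mathrm{KL}(P_\Gamma\|\pi_\Gamma\otimes Q_0)\le C\epsilon r .$$
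By Markov's inequality, $\mathcal K(\mu)\le C\epsilon r$ with probability at least $0.99$.

Next use the partition of part 2. By (11), both $p_\Gamma$ and $\mu_\Gamma$ have divergence at most $5t$ from $\nu_\Gamma$. Lemmas 3 and 6 give $\mathcal H(p_\Gamma,\mu_\Gamma)\le Ct$ for each group. Summing, $\mathcal H(p,\mu)^2\le C\sqrt r\,t^2\le Cr^{9/10}$. Since $\ell r^{9/10}=o(r)$, Lemma 1 yields $\mathcal K(p)\le C\epsilon r+o(r)$.

In both cases, $\mathcal K(p)\le r/50$ when $\epsilon$ is small. ∎

### D. Construction of the decoy codewords

**Proof of Proposition 2.** Fix $q$ and $p$ with $\mathcal K(p)\le r/50$, and let
$$\mathcal S=\{\zeta:\langle q,c(\zeta)\rangle\ge\langle q,\mathbb E_pc(X)\rangle\}.$$
We will show that $\pi(\mathcal S)\ge2^{-r/2}$. The $\varepsilon$-net theorem then provides a single set of at most $Cn2^{r/2}(r+\ell)\le2^{r-1}$ vectors $c(\zeta)$ that meets all these halfspaces.

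Round each entry of each $p_b$ down to a multiple of $n^{-3}$. Put the remaining mass on a coordinate of the block where $q$ is largest. Let $p'$ be the product of the resulting marginals. The mean of $\langle q,c(X)\rangle$ has not decreased. Also, $\mathcal H(p,p')^2\le2n^{-2}$, so Lemma 1 gives $\mathcal K(p')\le r/25$.

Under $p'$, the variable $Z=\langle q,c(X)-\mathbb E_{p'}c(X)\rangle$ is a sum of independent centered variables whose atoms have mass at least $n^{-3}$. Hence $\mathbb EZ^4\le(3+n^3)(\mathbb EZ^2)^2$. Unless $Z$ vanishes identically, Hölder's inequality gives
$$\mathbb P(Z>0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}.$$
In either case, $p'(\mathcal S)\ge1/(8n^3)$.

Let $a=1/\ell$. Comparing second derivatives shows that, on $[0,n]$,
$$u^{1+a}-1-(1+a)(u-1)\le2ea\,(u\log u-u+1).$$
Applying this in each block gives $\mathbb E_\pi(p'/\pi)^{1+a}\le\exp(2ea\,\mathcal K(p'))$. By Hölder's inequality,
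$$\pi(\mathcal S)\ge p'(\mathcal S)^{1+\ell}e^{-2e\mathcal K(p')}\ge\exp(-C\ell^2-2er/25)\ge2^{-r/2}.\qquad∎$$

### E. Concentration of the algorithmic steps

We return to the notation of Section III. Let $\tilde c=\mathcal P(x)$, so that $\|\tilde c-x\|\le\delta$.

**Lemma 7.** *Let $z$ be a unit vector independent of the measurements, with $\alpha=\langle z,x\rangle>0$. If $m\ge r$, then with probability at least $1-2e^{-r}$,*
$$\|\mathrm{pow}(z)-x\|^2\le\delta^2+C\alpha^{-1}\sqrt{r/m}.$$

*Proof.* Let $q$ be the vector that is projected. By (3), $\mathbb Eq=\omega\alpha x$. Bernstein's inequality gives $|\langle q-\omega\alpha x,c\rangle|\le C\sqrt{r/m}$ for all $c\in\mathcal C$. Combine this with $\langle q,\mathcal P(q)\rangle\ge\langle q,\tilde c\rangle$ and $\|c-x\|^2=2-2\langle c,x\rangle$. ∎

**Lemma 8.** *There is an absolute constant $\eta_1\in(0,1)$ with the following property. If $m\ge Cr$, then with probability at least $1-2e^{-r}$, every $z\in\mathcal C$ with $\|z-x\|\le\eta_1$ satisfies*
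$$\|\mathrm{gd}(z)-x\|\le\tfrac12\|z-x\|+3\delta .$$
*In particular, if $\delta\le\eta_1/6$, then $\lceil\log_2(1/\delta)\rceil$ iterations from such a $z$ give error at most $7\delta$.*

*Proof.* Let $h=x-z$, and let $q$ be the vector that is projected. For one measurement $W$, put $\psi=Wz/\|Wz\|$. Then
$$0\le\|Wx\|-\|Wz\|-\psi^\top Wh\le\min\Big\{2\|Wh\|,\frac{\|Wh\|^2}{2\|Wz\|}\Big\}\le2\|Wh\|^{5/4}\|Wz\|^{-1/4}.$$
We also have $\mathbb E\|Wz\|^{-1/2}<\infty$, $\mathbb E[W^\top\psi\psi^\top W]=I+(d-1)zz^\top$, and $\langle z,h\rangle=-\|h\|^2/2$. Together with Cauchy–Schwarz, these give $\|\mathbb Eq-x\|\le C\|h\|^{5/4}$.

For a unit vector $u$, the summands of $\langle u,q-z\rangle$ have subexponential norm $O(\|h\|)$. Bernstein's inequality gives
$$|\langle u,q-\mathbb Eq\rangle|\le C\sqrt{r/m}\,\|h\|$$
simultaneously for all $z\in\mathcal C$ and all directions $u=(c-\tilde c)/\|c-\tilde c\|$ with $c\in\mathcal C\setminus\{\tilde c\}$.

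The point $z^+=\mathcal P(q)$ satisfies $\|z^+-\tilde c\|^2\le2\langle z^+-\tilde c,q-\tilde c\rangle$. Therefore
$$\|z^+-x\|\le3\delta+C\big(\|h\|^{1/4}+\sqrt{r/m}\big)\|h\|,$$
which proves the claim. ∎

**Lemma 9.** *Let $\mathcal N\subset\mathbb S_+$ be a fixed finite set, and let $m\ge C(r+\log|\mathcal N|)$. With probability at least $1-2e^{-r}$, all $z\in\mathcal N$ satisfy*
$$\|z-x\|^2/C\le\mathrm{res}(z)\le C\|z-x\|^2 .$$

*Proof.* Let $\Delta=\|Wx\|-\|Wz\|$ and $\Sigma=\|Wx\|+\|Wz\|$. Since $\langle x,z\rangle\ge0$,
$$\mathbb E\Delta^2\Sigma^2=4d(1-\langle x,z\rangle^2)\ge2\|x-z\|^2 .$$
Since $|\Delta|\le\|W(x-z)\|$, Cauchy–Schwarz gives $\mathbb E\Delta^2\Sigma^2\le C(\mathbb E\Delta^2)^{1/2}\|x-z\|$. Thus $\mathbb E\Delta^2\asymp\|x-z\|^2$. The subexponential norm of $\Delta^2$ is $O(\|x-z\|^2)$, so Bernstein's inequality and a union bound finish the proof. ∎

## VI. Conclusions

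For nonnegative signals and Gaussian measurements, in the range (1), we have determined up to constants how many measurements are needed when a compression code is called at most $\exp(r^{1/5})$ times. For $s\ge s_*$, a polynomial-time method started from the white image is optimal. In the worst case over $s$, order $\sqrt{rn\log(n/r)}$ measurements are required. So nonnegativity cannot replace the initialization assumption in a guarantee like that of GD-COPER.

One gap remains. For $s\ll s_*$, our matching upper bound uses few calls but searches over sparse vectors. We do not know where the worst-case polynomial-time threshold lies between $\sqrt{rn\log(n/r)}$ and $r\sqrt n$.
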